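\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Estimating Loading Spaces with Many Regressors and Prominent Noise: A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the main theorem of Gao and Tsay (2024), which provides convergence rates for loading spaces estimated from the residuals of a high-dimensional time series regression. We treat the estimators as singular vectors. Their accuracy is then governed by the sampling error in finitely many fixed directions, which a variance calculation controls, and a crude upper bound suffices in all other directions. One argument covers every configuration of factor and noise strengths, and it improves the rate for the projected principal components. The theorem as printed needs three corrections, concerning a cross-covariance parameter, a logarithmic factor in a boundary case, and a moment exponent. Examples show that the estimator can be inconsistent if any one of them is omitted.
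\end{abstract}

\section{Introduction}

Large panels of time series are often driven partly by observed variables and partly by a few latent factors. If the idiosyncratic noise is white, it drops out of the autocovariances, and the factor loadings can be estimated from them. See \cite{lyb2011} and \cite{ly2012}, and \cite{cgy2015} for models with regressors. \cite{gt2022} allow the noise covariance to have diverging eigenvalues and remove their effect by a projected principal component analysis (PCA). \cite{gt2024}, henceforth GT, apply this procedure to least-squares or Lasso residuals. Their main result, Theorem 2, says that the loading spaces are then estimated at the rates obtained for known regression coefficients.

The proof in GT, which is the only one we know, perturbs two matrices that are quadratic in the autocovariances. Their errors and eigenvalues are bounded case by case in six lemmas. Five of these lemmas, and the central estimate of the remaining one, are referred to \cite{gt2022}, where the corresponding rates are derived with an additional exponential tail assumption on all linear forms of the noise.

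The goal of this paper is a direct proof, which rests on two observations. The first is that both estimators consist of singular vectors of matrices that are \emph{linear} in the sample autocovariances, so no squares have to be expanded. The second is that singular vectors are sensitive only to the action of the error on the leading population singular vectors. These are finitely many nonrandom directions, and Chebyshev's inequality handles them. Elsewhere an error of order one is harmless, because the singular value gap diverges. We therefore never need to show that the sample covariance of the noise is close to its mean. We only bound it from above.

The ingredients have precedents. Our perturbation lemma is a form of the residual bound of \cite{wedin1972}. \cite{cyz2022} analyze singular vectors of stacked lagged moments by Wedin's theorem under Gaussian noise. For weak factors, \cite{bn2023} treat the projected noise and the operator norm of the noise separately, and \cite{qwyz2025} obtain sharp rates when the noise is a bounded linear transform of an i.i.d.\ array. Our upper bound uses the trace argument of \cite{aw2002}, whose version for adapted sequences appears in \cite{tropp2011}, along arithmetic progressions as in \cite{hoeffding1963}. This avoids matrix Bernstein inequalities such as those of \cite{bmy2016} and \cite{hl2020}, which assume $\beta$- or $\tau$-mixing. The regression step follows GT and Chapter 6 of \cite{bv2011}.

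The paper makes three contributions. First, the rates are derived from three lemmas, all proved here, and no result of Gao and Tsay is used. Second, the basic rate is shown to hold whatever the correlation between the factors and the past noise, and the rate of the projected PCA is improved by a power of the dimension when the factors are stronger than the noise. Third, we show that Theorem 2 of GT is not true word for word. What we prove is that theorem with the three corrections in Remark \ref{rem:corr}, each of which is supported by a counterexample.

Section \ref{sec2} recalls the model and the estimators, and Section \ref{sec3} states the result. Section \ref{sec4} contains the counterexamples, and Section \ref{sec5} concludes. The proof is in the Appendix. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual vector norms. A matrix $H$ has transpose $H'$, column space $\cM(H)$ and singular values $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$. The symbol $\preceq$ denotes the semidefinite order, and $C$ is a positive constant, free of $p$, $m$ and $T$, that may vary from line to line.

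\section{Models and Methodology}\label{sec2}

\subsection{Setting}

For $t=1,\dots,T$ we observe $y_t\in\mathbb{R}^p$ and $z_t\in\mathbb{R}^m$, where
\begin{equation}\label{model}
y_t=Bz_t+\eta_t,\qquad \eta_t=L_1f_t+L_2\ve_t .
\end{equation}
The matrix $[L_1,L_2]$ is nonsingular, $f_t\in\mathbb{R}^r$ is the factor, and $\ve_t\in\mathbb{R}^{p-r}$ is white noise. The process $(f_t',\ve_t')'$ is stationary with mean zero and identity covariance, and $\Cov(f_t,\ve_{t+j})=0$ for $j\ge0$. The processes $z_t$ and $\eta_t$ are uncorrelated, which is needed only up to the fixed lag $k_0$ used below. Put
\[
\Sigma(k)=\Cov(\eta_t,\eta_{t-k}),\quad \Sigma_f(k)=\Cov(f_t,f_{t-k}),\quad \Sigma_{f\ve}(k)=\Cov(f_t,\ve_{t-k}).
\]
Then
\begin{equation}\label{pop}
\Sigma(0)=L_1L_1'+L_2L_2',\qquad \Sigma(k)=L_1\{\Sigma_f(k)L_1'+\Sigma_{f\ve}(k)L_2'\}\quad(k\ge1).
\end{equation}

Let $A_1$ and $U_1$ be orthonormal bases of $\cM(L_1)$ and of its orthogonal complement. Let $d_1\ge d_2\ge\cdots$ be the singular values of $L_2$, of which the first $s$ will diverge. The leading $s$ left and right singular vectors of $L_2$ form $A_{21}$ and $V_{21}$, and $N$ is an orthonormal basis of $\cM(A_{21})^\perp$. Define
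\[
M=\sum_{k=1}^{k_0}\Sigma(k)\Sigma(k)',\qquad S=\Sigma(0)U_1U_1'\Sigma(0),
\]
and let $U_2^*$ hold the eigenvectors of the $p-s$ smallest eigenvalues of $S$. The targets of estimation are $\cM(A_1)$, $\cM(U_1)$ and $\cM(U_2^*)$.

\subsection{Estimation}

Let $b_i'$ be the $i$th row of $B$, let $S_i$ be its support, and put $s^*=\max(1,|S_1|,\dots,|S_p|)$. For fixed $m$, $\wh b_i$ is the least-squares estimator. For diverging $m$, it minimizes
\[
\frac1T\sum_{t=1}^T(y_{i,t}-b'z_t)^2+\lambda\|b\|_1,\qquad \lambda=C_\lambda\sqrt{\log(pm)/T},
\]
where, as in GT, $C_\lambda$ is a sufficiently large constant. From the residuals $\wh\eta_t=y_t-\wh Bz_t$ and their mean $\bar\eta$ we compute
\[
\wh\Sigma(k)=\frac1T\sum_{t=k+1}^T(\wh\eta_t-\bar\eta)(\wh\eta_{t-k}-\bar\eta)',\qquad \wh M=\sum_{k=1}^{k_0}\wh\Sigma(k)\wh\Sigma(k)'.
\]
The leading $r$ eigenvectors of $\wh M$ form $\wh A_1$, and the others form $\wh U_1$. The projected PCA takes for $\wh U_2^*$ the eigenvectors of the $p-s$ smallest eigenvalues of $\wh S=\wh\Sigma(0)\wh U_1\wh U_1'\wh\Sigma(0)$. The integers $r$ and $s$ are fixed and, as in the proof in GT, treated as known.

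\section{Theoretical Properties}\label{sec3}

We let $p,T\to\infty$. For constants $\delta_1,\delta_2\in[0,1)$, put
\[
\delta=\min(\delta_1,\delta_2),\qquad a_j=p^{(1-\delta_j)/2},\qquad a=\max(a_1,a_2),\qquad \nu=\sqrt{p/T}.
\]

\begin{assumption}\label{a1}
The strong mixing coefficients of $(y_t,z_t,f_t)$ satisfy $\alpha(k)\le\exp(-k^{\gamma_1})$ for some $\gamma_1>0$.
\end{assumption}

\begin{assumption}\label{a2}
For some $\gamma_2>0$, each coordinate $Y$ of $z_t$, $f_t$ and $\eta_t$ satisfies $\Prob(|Y|>x)\le C\exp(-x^{\gamma_2}/C)$ for all $x>0$.
\end{assumption}

\begin{assumption}\label{a3}
(i) If $m$ is fixed, $\sigma_m(\E z_tz_t')\ge1/C$ for all $t$. (ii) If $m$ diverges, it is at most a fixed power of $T$, and there is a constant $\kappa>0$ such that, with probability tending to one, $Z=(z_1,\dots,z_T)'$ satisfies $\|Z\Delta\|^2/T\ge\kappa\|\Delta\|^2$ whenever $\|\Delta_{S_i^c}\|_1\le3\|\Delta_{S_i}\|_1$ for some $i$.
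\end{assumption}

\begin{assumption}\label{a4}
$\sigma_1(L_1)\asymp\sigma_r(L_1)\asymp a_1$.
\end{assumption}

\begin{assumption}\label{a5}
$d_1\asymp d_s\asymp a_2$ and $d_{s+1}\le C$.
\end{assumption}

\begin{assumption}\label{a6}
(i) For some $\gamma_3>2$, $\E|h'\ve_t|^{\gamma_3}\le C$ for all unit vectors $h$. (ii) $\sigma_r(N'A_1)\ge1/C$.
\end{assumption}

The numbering agrees with GT. They state the tail bound for $\eta_t$ as a consequence of their Assumption 2 (see also the end of the Appendix), and they require $m\le T$ in the proof of their Lemma 2. They do not define $U_2^*$ explicitly, while \cite{gt2022} describe it both as $N$ and as the trailing eigenvectors of $S$. We use $N$ in Assumption \ref{a6}(ii). As the target we use the eigenvectors of $S$, since these are what the proof in GT treats. The two spaces are within $O(p^{\delta_2-1})$ of each other, as the Appendix shows.

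We also make explicit the identification condition
\begin{equation}\label{ident}
\sigma_r\big([\Sigma_f(1),\dots,\Sigma_f(k_0)]\big)\ge1/C .
\end{equation}
GT use it tacitly: when the $\Sigma_{f\ve}(k)$ vanish, it is equivalent to the lower bound in their Lemma 4, and without it $M$ can be zero. The growth conditions are
\begin{equation}\label{growth}
p^{\delta_1/2}T^{-1/2}\to0\ \ (m\text{ fixed}),\qquad p^{\delta_1/2}s^*\log(pm)T^{-1/2}\to0\ \ (m\text{ diverging}),
\end{equation}
and, with $\beta=1+1/\gamma_1+2/\gamma_2$,
\begin{equation}\label{logs}
p^{\delta_1/2}T^{-1/2}(\log T)^{\beta}=O(1)\quad\text{in the case }0<\delta_1\le\delta_2 .
\end{equation}
Finally, let
\[
\rho_1=\|\wh A_1\wh A_1'-A_1A_1'\|,\qquad \rho_2=\|\wh U_2^*\wh U_2^{*\prime}-U_2^*U_2^{*\prime}\|,\qquad
\kappa_*=\max_{1\le k\le k_0}\sigma_r\{\Sigma_{f\ve}(k)V_{21}\},
\]
with $\kappa_*=0$ if $r>s$. The following theorem gives all the rates.

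\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a6}, \eqref{growth} and \eqref{logs} hold.

\noindent(i) Under \eqref{ident}, $\rho_1=O_p(p^{\delta_1-\delta/2}T^{-1/2})$.

\noindent(ii) If $\kappa_*^{-1}p^{(\delta_2-\delta_1)/2}\to0$, then $\rho_1=O_p(\kappa_*^{-1}p^{\delta_1/2}T^{-1/2})$.

\noindent(iii) In all cases, $\rho_2=O_p(p^{\delta_2-\delta/2}T^{-1/2}+p^{\delta_2-\delta}\rho_1)$.
\end{theorem}

\begin{remark}
GT use the distance $D(H_1,H_2)=(2n)^{-1/2}\|H_1H_1'-H_2H_2'\|_F$ between matrices with $n$ orthonormal columns. The differences of projections in $\rho_1$ and $\rho_2$ have ranks at most $2r$ and $2s$, so
\[
D(\wh A_1,A_1)\asymp\rho_1,\qquad D(\wh U_1,U_1)\asymp p^{-1/2}\rho_1,\qquad D(\wh U_2^*,U_2^*)\asymp p^{-1/2}\rho_2 .
\]
Thus (i) and (ii) hold for the first two distances, and (iii) holds with $D(\wh U_2^*,U_2^*)$ and $D(\wh U_1,U_1)$ in place of $\rho_2$ and $\rho_1$. For $\delta_1>\delta_2$, this is the bound of GT for $\wh U_2^*$. For $\delta_1\le\delta_2$, it is their bound divided by $p^{\delta_2-\delta_1}$.
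\end{remark}

\begin{remark}
For $\wh A_1$ and $\wh U_1$, GT distinguish six cases in terms of $\kappa_{\min}$ and $\kappa_{\max}$, the smallest nonzero and the largest singular values of the $\Sigma_{f\ve}(k)$, $1\le k\le k_0$. Since $f_t$ and $\ve_t$ have identity covariances, the Cauchy--Schwarz inequality gives $\kappa_{\max}\le1$. Three of the cases require $\kappa_{\min}\to\infty$ and so never occur. These are the second and third cases of their part (i) and the last case of their part (ii). The other three are as follows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\hline
Case in GT & Rate in GT & Obtained from\\
\hline
$\delta_1\le\delta_2$, $\kappa_{\max}p^{(\delta_1-\delta_2)/2}\to0$ & $p^{\delta_1/2}T^{-1/2}$ & (i)\\
$\delta_1>\delta_2$, $\kappa_{\max}=0$, $p^{\delta_1-\delta_2/2}T^{-1/2}\to0$ & $p^{\delta_1-\delta_2/2}T^{-1/2}$ & (i)\\
$\delta_1>\delta_2$, $r\le s$, $\kappa_{\min}\ge1/C$ & $\kappa_{\min}^{-2}\kappa_{\max}p^{\delta_1/2}T^{-1/2}$ & (ii), with $\kappa_*$ for $\kappa_{\min}$\\
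\hline
\end{tabular}
\end{center}
In the last row we have used $\kappa_*^{-1}\le\kappa_*^{-2}\kappa_{\max}$.
\end{remark}

\begin{remark}\label{rem:corr}
The three corrections are these.

(i) In the last row of the table, the factors must be correlated with the \emph{diverging} noise components. This is what $\kappa_*$ measures. With $\kappa_{\min}$ the claim is false (Example 1).

(ii) The growth conditions of GT are \eqref{growth} and its analogue for $\delta_2$, once two evident misprints are removed ($T^{1/2}$ for $T^{-1/2}$, and a repeated $\delta_1$ for $\delta_2$). If $\delta_1<\delta_2$, they give $p^{\delta_1}\le T^{\delta_1/\delta_2}$ eventually, and hence \eqref{logs}. So \eqref{logs} is a new requirement only when $\delta_1=\delta_2>0$. In that case some logarithmic margin is necessary (Example 2).

(iii) The exponent in Assumption 6(i) of GT is $2\gamma_1$, which imposes nothing when $\gamma_1\le1$. We take an exponent above 2, with a bound uniform in $p$. Second moments are not enough (Example 3).
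\end{remark}

\section{Examples}\label{sec4}

In this section we give three models that satisfy the hypotheses of GT and \eqref{ident}. In each, the rate asserted in GT tends to zero, but $D(\wh A_1,A_1)\to1$ in probability. The examples play no part in the proof of Theorem \ref{main}.

Take $r=s=k_0=m=1$ and $z_t\equiv1$. Let $p$ be a power of two, let $\Omega$ be an orthogonal matrix with entries $\pm p^{-1/2}$, and set $[L_1,L_2]=\Omega\diag(a_1,a_2,1,\dots,1)$. Let $u_t,R_t\sim\mathcal{N}(0,1)$, $g_t\sim\mathcal{N}(0,I_{p-2})$ and uniform random signs $\theta_t$ all be independent. Unless stated otherwise,
\[
f_t=(u_t+u_{t-1})/\sqrt2,\qquad \ve_t=(e_t,R_tg_t')',\qquad e_t=\theta_t .
\]
Each model is 1-dependent, and the coordinates of $\eta_t$ and $L_2\ve_t$ are uniformly subexponential, so we may take $\gamma_1=\gamma_2=1$.

In each model $f_t$ is uncorrelated with $e_{t-1}$, whence $\|\Sigma(1)\|\le Ca_1^2$. Since $A_1'\eta_t=a_1f_t$, the variance bound \eqref{var} and Lemma \ref{lem:reg} of the Appendix give $\|A_1'\wh\Sigma(1)\|=O_p(a_1^2+a_1\nu)=O_p(a_1^2)$. As $\wh A_1$ is the leading left singular vector of $\wh\Sigma(1)$,
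\[
|A_1'\wh A_1|\le\|A_1'\wh\Sigma(1)\|\big/\|\wh\Sigma(1)\| .
\]
By Lemma \ref{lem:reg} again, it suffices to find a block of $\Xi=T^{-1}\sum_{t\ge2}\Omega'\eta_t\eta_{t-1}'\Omega$ whose norm, divided by $a_1^2$, diverges in probability.

\medskip
\noindent{\bf Example 1.} Let $(\delta_1,\delta_2)=(3/4,0)$, $T=p$ and $f_t=(u_t+u_{t-1}+R_{t-1}g_{1,t-1})/\sqrt3$. Then $\kappa_{\min}=\kappa_{\max}=3^{-1/2}$, and the asserted rate is $p^{-1/8}$. The $(2,2)$ entry of $\Xi$ is $\sum_t\theta_t\theta_{t-1}$, a sum of $p-1$ independent signs. It is of exact order $p^{1/2}$ in probability, whereas $a_1^2=p^{1/4}$.

\medskip
\noindent{\bf Example 2.} Let $\delta_1=\delta_2=1/4$ and $T=\lceil p^{1/4}(\log p)^{1/2}\rceil$. Then $\kappa_{\max}=0$, and the asserted rate is $(\log p)^{-1/4}$. The lower right block of $\Xi$ is $T^{-1}\Gamma'J\Gamma$, where $\Gamma=(g_1,\dots,g_T)'$ and the only nonzero entries of $J$ are $J_{t,t-1}=R_tR_{t-1}$. Since $\E\|\Gamma\Gamma'/(p-2)-I_T\|_F^2=O(T^2/p)\to0$, we have $\sigma_T(\Gamma)^2\ge p/2$ with probability tending to one. Among $\lfloor T/2\rfloor$ disjoint pairs $(R_{t-1},R_t)$, each has both squares above $(\log T)/2$ with probability at least $T^{-1/2}/(C\log T)$. Hence also $\|J\|=\max_t|R_tR_{t-1}|\ge(\log T)/2$ with probability tending to one. The block then has norm at least $(\nu^2\log T)/4\asymp a_1^2(\log p)^{1/2}$.

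\medskip
\noindent{\bf Example 3.} Let $(\delta_1,\delta_2)=(3/4,1/2)$, $T=\lceil p(\log p)^{1/2}\rceil$ and $e_t=p^{1/4}\theta_t1\{|R_{t-1}|>\tau\}$, where $\Prob(|R_t|>\tau)=p^{-1/2}$, so that $\tau\asymp(\log p)^{1/2}$. GT also bound the tails of the coordinates of $\ve_t$. To meet this, replace $(L_2,\ve_t)$ by $(L_2V',V\ve_t)$, where $V$ is orthogonal with a constant first column; this leaves $\eta_t$ unchanged. Here $\kappa_{\max}=0$, and the asserted rate is $\nu\asymp(\log p)^{-1/4}$. The second row of $\Xi$ contains $a_2T^{-1}\sum_te_tR_{t-1}g_{t-1}'$. Given all the $R_t$ and $\theta_t$, its $p-2$ entries are i.i.d.\ centered normal with variance at least $a_2^2\tau^2T^{-2}\sum_te_t^2$. By Chebyshev's inequality, $T^{-1}\sum_te_t^2\to1$ in probability. So, with probability tending to one, the row has norm at least $a_2\tau\nu/2\asymp a_1^2(\log p)^{1/4}$.

\section{Concluding Remarks}\label{sec5}

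Every rate in Theorem \ref{main} is a sampling error divided by a singular value gap. The error is $a\nu$, with the extra term $a^2\rho_1$ in the projected PCA, and the three gaps are at least of order $a_1^2$, $\kappa_*a_1a_2$ and $a_2^2$. The regression changes the autocovariances by $o_p(a_1\nu)$, which explains why it leaves the rates unchanged. We have not tried to find the best exponent $\beta$ in \eqref{logs}.

\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Besides elementary facts about singular values, we use three standard inequalities.

(a) \citep{davydov1968} If $\alpha$ is the strong mixing coefficient between two real random variables and $q>2$, then $|\Cov(Y_1,Y_2)|\le C\alpha^{1-2/q}\|Y_1\|_{L^q}\|Y_2\|_{L^q}$. Consequently, if $Y_t$ depends only on the process within $k_0$ periods of $t$, summing covariances gives
\begin{equation}\label{var}
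\Var\Big(\frac1T\sum_{t\in I}Y_t\Big)\le\frac{C}{T}\max_t\|Y_t\|_{L^q}^2\qquad\text{for fixed }q>2\text{ and any }I\subset\{1,\dots,T\}.
\end{equation}

(b) (Golden--Thompson; see \citealp[Section IX.3]{bhatia1997}) For symmetric matrices, $\tr e^{X+Y}\le\tr(e^Xe^Y)$.

(c) \citep[Theorem 1 and Remarks 1--3]{mpr2011} Let centered real variables $Y_t$ have strong mixing coefficients at most $\exp(-k^\vartheta/C)$ and tails at most $C\exp(-x^\vartheta/C)$, where $0<\vartheta\le1$. Then there are $\gamma,C'>0$, depending only on $\vartheta$ and $C$, such that
\[
\Prob(|Y_1+\dots+Y_n|\ge x)\le ne^{-x^\gamma/C'}+2e^{-x^2/(C'n)}\qquad(n\ge4,\ x>1).
\]
This scalar inequality is needed only for the Lasso.

\medskip
We say that a random matrix $E$ has \emph{size} $e$, where $e>0$ may be random, if
\begin{equation}\label{size}
\|Eu\|+\|E'w\|=O_p(e)\ \text{ for all nonrandom unit vectors }u,w,\qquad\text{and}\qquad\|E\|=O_p(e+1).
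\end{equation}
The vectors $u$ and $w$ may depend on $p$ and $T$.

\begin{lemma}\label{lem:pert}
Let $X$ be nonrandom, let $j$ be fixed, and suppose that $g=\sigma_j(X)-\sigma_{j+1}(X)\to\infty$. If $E=\wh X-X$ has size $e$, then the matrices $A$ and $\wh A$ of the leading $j$ left singular vectors of $X$ and $\wh X$ satisfy $\|\wh A\wh A'-AA'\|=O_p(e/g)$.
\end{lemma}

\noindent{\bf Proof.} Let $V$ and $\wh V$ be the corresponding right singular vectors, so that $XV=A\Lambda$ and $X'A=V\Lambda$ with $\Lambda=\diag\{\sigma_1(X),\dots,\sigma_j(X)\}$. Put $P=I-\wh A\wh A'$, $Q=I-\wh V\wh V'$ and $\mu=\max(\|PA\|,\|QV\|)\le1$. The matrix $R=P\wh X=\wh XQ$ has norm $\sigma_{j+1}(\wh X)\le\sigma_{j+1}(X)+\|E\|$, and
\[
PA\Lambda=RQV-PEV,\qquad QV\Lambda=R'PA-QE'A .
\]
Taking norms gives $\sigma_j(X)\mu\le\|R\|\mu+\|EV\|+\|E'A\|$. By \eqref{size} and $\mu\le1$,
\[
g\mu\le\|E\|\mu+O_p(e)\le O_p(1)\mu+O_p(e).
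\]
Since $g\to\infty$, we get $\mu=O_p(e/g)$. Finally, $\|\wh A\wh A'-AA'\|=\|PA\|\le\mu$. $\Box$

\begin{lemma}\label{lem:noise}
Under the conditions of Theorem \ref{main}, $W_k=T^{-1}\sum_{t=k+1}^T\{\eta_t\eta_{t-k}'-\Sigma(k)\}$ has size $a\nu$ for $0\le k\le k_0$.
\end{lemma}

\noindent{\bf Proof.} For a unit vector $u$, Assumptions \ref{a2} and \ref{a4}--\ref{a6} give $\|u'\eta_t\|_{L^{\gamma_3}}\le Ca$, and $\eta_{i,t}$ has bounded moments of every order. Apply H\"older's inequality and \eqref{var}, with $2<q<\gamma_3$, to each coordinate. This gives
\begin{equation}\label{dir}
\E\|W_ku\|^2+\E\|W_k'u\|^2\le Ca^2\nu^2,\qquad \E\|W_k\|_F^2\le Cp\nu^2 .
\end{equation}
If $\delta=0$, then $a^2=p$ and we are done.

Let $\delta>0$. Let $Q$ project onto $\cM([A_1,A_{21}])^\perp$ and put $\xi_t=Q\eta_t$, so that $\|\E\xi_t\xi_t'\|\le d_{s+1}^2$. As $I-Q$ has rank at most $r+s$, \eqref{dir} gives $\|W_k-QW_kQ\|=O_p(a\nu)$. By the Cauchy--Schwarz inequality, $\|QW_kQ\|\le\|T^{-1}\sum_t\xi_t\xi_t'\|+d_{s+1}^2$. We will show that
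\begin{equation}\label{crude}
\Big\|\frac1T\sum_{t=1}^T\xi_t\xi_t'\Big\|=O_p\{1+\nu^2\log^\beta(pT)\}.
\end{equation}
This suffices, because $(\nu/a)\log^\beta(pT)=p^{\delta/2}T^{-1/2}\log^\beta(pT)$ is bounded. Indeed, $p^{\delta_1}\le T$ eventually, so $\log(pT)\le C\log T$. If $\delta_1\le\delta_2$ we then use \eqref{logs}, and otherwise we use $p^{\delta}\le T^{\delta_2/\delta_1}$.

To prove \eqref{crude}, let $\cF_t=\sigma(\eta_n:n\le t)$ and $\ell=\lceil\{4\log(pT)\}^{1/\gamma_1}\rceil$. For an entry $Y$ of $\eta_t\eta_t'-\Sigma(0)$, inequality (a) with $q=4$ gives
\[
\E\big|\E(Y\mid\cF_{t-\ell})\big|=\Cov\{Y,\operatorname{sign}\E(Y\mid\cF_{t-\ell})\}\le C\alpha(\ell)^{1/2}\le C(pT)^{-2}.
\]
Sum over the $p^2$ entries and over $t$, and use Markov's inequality. With probability tending to one, the first of the bounds
\begin{equation}\label{good}
\|\E(\xi_t\xi_t'\mid\cF_{t-\ell})\|\le C_*:=d_{s+1}^2+1,\qquad \|\xi_t\|^2\le K:=Cp\log^{2/\gamma_2}(pT)
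\end{equation}
then holds for all $t\le T$. For large $C$ so does the second, by $\|\xi_t\|^2\le p\|\eta_t\|_\infty^2$, Assumption \ref{a2} and a union bound.

Let $X_t=\xi_t\xi_t'/K$ if both bounds in \eqref{good} hold at time $t$, and $X_t=0$ otherwise. Then $X_t$ is $\cF_t$-measurable and $0\preceq X_t\preceq I$, so $e^{X_t}\preceq I+2X_t$. The first bound in \eqref{good} defines an event in $\cF_{t-\ell}$, so $\E(X_t\mid\cF_{t-\ell})\preceq(C_*/K)I$. Put $F_t=X_t+F_{t-\ell}$, with $F_t=0$ for $t\le0$. By (b),
\[
\E\tr e^{F_t}\le\E\tr\{e^{F_{t-\ell}}(I+2X_t)\}\le(1+2C_*/K)\,\E\tr e^{F_{t-\ell}} .
\]
If $F_t$ has $n$ summands, iteration and Jensen's inequality give $\E\|F_t\|\le\log\E\tr e^{F_t}\le\log p+2C_*n/K$. Adding over the residue classes modulo $\ell$, we obtain
\[
\E\Big\|\frac KT\sum_{t=1}^TX_t\Big\|\le\frac{K\ell\log p}{T}+2C_*,
\]
which proves \eqref{crude}. $\Box$

\begin{lemma}\label{lem:reg}
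Under Assumptions \ref{a1}--\ref{a3} and \eqref{growth}, $\|\wh\Sigma(k)-\Sigma(k)-W_k\|=o_p(a_1\nu)$ for $0\le k\le k_0$.
\end{lemma}

\noindent{\bf Proof.} Put
\[
\Delta_i=\wh b_i-b_i,\qquad \pi_i=\frac1T\|Z\Delta_i\|^2,\qquad w_i=\max_{|k|\le k_0}\Big\|\frac1T\sum_tz_t\eta_{i,t-k}\Big\|_\infty,
\]
where the sum is over $1\le t,t-k\le T$. Substitute $\wh\eta_{i,t}=\eta_{i,t}-\Delta_i'z_t$ in $T^{-1}\sum_{t>k}\wh\eta_t\wh\eta_{t-k}'$. The leading term is $W_k+(1-k/T)\Sigma(k)$, and $\|\Sigma(k)\|\le Cp$. The two cross terms have $(i,j)$ entries bounded by $\|\Delta_i\|_1w_j$ and $w_i\|\Delta_j\|_1$, and the quadratic term has norm at most $\sum_i\pi_i$. Centering adds three products of averages of the form $T^{-1}\sum_{t\in I}\wh\eta_t$. By \eqref{var}, each such average has squared norm at most $O_p(\nu^2)+2\sum_i\pi_i$. Hence the norm in the lemma is at most
\begin{equation}\label{regbound}
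2\Big(\sum_i\|\Delta_i\|_1^2\Big)^{1/2}\Big(\sum_iw_i^2\Big)^{1/2}+7\sum_i\pi_i+O_p(\nu^2).
\end{equation}
Since $\nu/a_1=p^{\delta_1/2}T^{-1/2}$, it suffices to show that \eqref{regbound} is $O_p(\nu^2)$ for fixed $m$ and $O_p(ps^*\lambda^2)$ for diverging $m$.

Let $m$ be fixed. By \eqref{var} and Assumption \ref{a3}(i), $\E w_i^2\le C/T$, and $\|(Z'Z/T)^{-1}\|\le C$ with probability tending to one. On this event the normal equations give $\|\Delta_i\|_1\le Cw_i$ and $\pi_i\le Cw_i^2$ for all $i$. So \eqref{regbound} is $O_p(\nu^2)$.

Let $m$ diverge, and put $\chi_i=1\{w_i>\lambda/8\}$ and $v_i=T^{-1}\sum_t\eta_{i,t}^2$. Comparing the Lasso objective at $\wh b_i$ and $b_i$ gives
\[
\pi_i+\lambda\|\Delta_i\|_1\le\frac2T\sum_t\eta_{i,t}z_t'\Delta_i+2\lambda\|\Delta_{i,S_i}\|_1 .
\]
The first term on the right is at most $\lambda\|\Delta_i\|_1/4$ if $\chi_i=0$, and is always at most $\pi_i/4+4v_i$. The second is at most $\lambda\|\Delta_i\|_1/2$ if $\|\Delta_{i,S_i^c}\|_1>3\|\Delta_{i,S_i}\|_1$. Otherwise, on the event of Assumption \ref{a3}(ii), it is at most $2\lambda(s^*\pi_i/\kappa)^{1/2}\le\pi_i/2+2s^*\lambda^2/\kappa$. On that event, therefore,
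\begin{equation}\label{lasso}
\pi_i+\lambda\|\Delta_i\|_1\le8s^*\lambda^2/\kappa+16\chi_iv_i\qquad\text{for all }i.
\end{equation}
Apply (c) to the centered products $z_{j,t}\eta_{i,t-k}$. As $C_\lambda$ is large and $m$ is at most a power of $T$,
\[
m\,\E\chi_i\le Cm^2\big\{T\exp(-T^{\gamma/2}/C)+(pm)^{-C_\lambda^2/C}\big\}\le C\min(p,T)^{-4}.
\]
If $p\le T$, all the $\chi_i$ vanish with probability tending to one. If $p>T$, the Cauchy--Schwarz inequality and $\E(v_i^4+w_i^4)\le Cm$ give $\E\chi_i(v_i^2+w_i^2)\le CT^{-2}$. In both cases $\sum_i\chi_i(v_i^2+w_i^2)=O_p(pT^{-2})$. Together with \eqref{lasso} and $T^{-1}\le\lambda^2$, this yields
\[
\sum_iw_i^2=O_p(p\lambda^2),\qquad \sum_i\big(\pi_i^2+\lambda^2\|\Delta_i\|_1^2\big)=O_p\{p(s^*\lambda^2)^2\}.
\]
Since $\sum_i\pi_i\le(p\sum_i\pi_i^2)^{1/2}$, the bound \eqref{regbound} is $O_p(ps^*\lambda^2)$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} By Lemmas \ref{lem:noise} and \ref{lem:reg}, each $\wh\Sigma(k)-\Sigma(k)$ has size $a\nu$. It remains to find the gaps and apply Lemma \ref{lem:pert}.

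Let $G=[\Sigma(1),\dots,\Sigma(k_0)]$ and define $\wh G$ in the same way. Then $\wh G-G$ has size $a\nu$. Since $\wh M=\wh G\wh G'$, the matrix $\wh A_1$ holds the leading $r$ left singular vectors of $\wh G$. By \eqref{pop}, $\cM(G)\subset\cM(A_1)$. So $\sigma_{r+1}(G)=0$, the gap $\sigma_r(G)$ is the minimum of $\|G'u\|$ over unit vectors $u\in\cM(A_1)$, and $\cM(G)=\cM(A_1)$ when this gap is positive. For such a $u$, put $h=L_1'u$. Then $\|h\|\asymp a_1$ and
\begin{equation}\label{row}
\Sigma(k)'u=L_1\Sigma_f(k)'h+L_2\Sigma_{f\ve}(k)'h,\qquad \|\Sigma_f(k)\|\le1,\quad\|\Sigma_{f\ve}(k)\|\le1 .
\end{equation}

(i) By \eqref{ident}, $\|\Sigma_f(k)'h\|\ge a_1/C$ for some $k$. Multiply the identity in \eqref{row} by $N'$. As $\sigma_r(N'L_1)\ge a_1/C$ and $\|N'L_2\|=d_{s+1}$, we get $\|G'u\|\ge a_1^2/C-Ca_1$. Lemma \ref{lem:pert} gives $\rho_1=O_p(a\nu/a_1^2)$, which is (i).

(ii) The hypothesis says that $a_1=o(\kappa_*a_2)$. Since $\kappa_*\le1$, it implies $a=a_2$. For the $k$ attaining $\kappa_*$, the second summand in \eqref{row} has norm at least $d_s\|V_{21}'\Sigma_{f\ve}(k)'h\|\ge\kappa_*a_1a_2/C$. The first has norm at most $Ca_1^2=o(\kappa_*a_1a_2)$. Lemma \ref{lem:pert} gives $\rho_1=O_p\{\nu/(\kappa_*a_1)\}$, which is (ii).

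(iii) Put $P=U_1U_1'$, $\wh P=\wh U_1\wh U_1'$, $H=\Sigma(0)P$ and $\wh H=\wh\Sigma(0)\wh P$. Then $S=HH'$ and $\wh S=\wh H\wh H'$, so $\rho_2$ is the distance between the projections onto the leading $s$ left singular vectors of $H$ and $\wh H$. Since $\|\wh\Sigma(0)\|=O_p(a^2)$ and $\|\wh P-P\|=\rho_1$, the matrix
\[
\wh H-H=\{\wh\Sigma(0)-\Sigma(0)\}P+\wh\Sigma(0)(\wh P-P)
\]
has size $a\nu+a^2\rho_1$. By \eqref{pop}, $H=L_2L_2'P$, which lies within $d_{s+1}^2$ in norm of the matrix $A_{21}\diag(d_1^2,\dots,d_s^2)A_{21}'P$ of rank at most $s$. Moreover,
\[
\sigma_s(A_{21}'P)^2=1-\|A_{21}'A_1\|^2=\sigma_r(N'A_1)^2\ge1/C .
\]
Hence $\sigma_s(H)\ge a_2^2/C-C$ and $\sigma_{s+1}(H)\le C$. Lemma \ref{lem:pert} gives $\rho_2=O_p\{(a\nu+a^2\rho_1)/a_2^2\}$, which is (iii). $\Box$

\medskip
We close with the two points deferred from Section \ref{sec3}. First, $\|NN'-U_2^*U_2^{*\prime}\|\le\|N'H\|/\sigma_s(H)=O(p^{\delta_2-1})$. Second, the tail bounds that GT list for $f_t$ and $L_2\ve_t$ imply the one for $\eta_t$ when the rows of $L_1$ are bounded. In general they imply it for $\eta_{i,t}/\omega_i$, where $\omega_i$ is one plus the norm of the $i$th row of $L_1$. Since $\sum_i\omega_i^2\le Cp$, the proofs of Lemmas \ref{lem:noise} and \ref{lem:reg} still apply, with each coordinatewise estimate made for $\eta_{i,t}/\omega_i$ and with the penalty $\omega_i\lambda$ in the $i$th Lasso.

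\end{document}
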